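# Recession Conditions for Symmetric $R_0$ Normal Maps: a Topological Criterion and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which matrices $A$ and polyhedral cones $K$ have the property that every affine variational inequality with matrix $A$, over every polyhedron with recession cone $K$, has a solution. We treat symmetric matrices that are $R_0$ with respect to $K$, which is a generic condition. The lineality space of $K$ can then be removed. If $K$ is pointed and the number of negative eigenvalues of $A$ is not five, the property holds if and only if the quadratic form of $A$ has a non-contractible negative set on $K$ or on the preimage under $A$ of the dual cone. Under the same assumptions we determine when all feasible problems are solvable. With five negative eigenvalues the criterion is sufficient but not necessary, because of Akbulut's corks. We also prove that the property is undecidable, both for a fixed matrix of order 13 and for symmetric integer matrices on the nonnegative orthant.

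**Keywords:** *Normal maps, affine variational inequalities, recession cone, lineality space, h-cobordism, undecidability*

**AMS Subject Classification:** 90C33, 90C20, 57R80, 03D35

## 1. Introduction

Given an $n\times n$ matrix $A$, a vector $a$ and a nonempty polyhedral convex set $C\subset\mathbb R^n$, the affine variational inequality $\mathrm{AVI}(A,a,C)$ asks for $z\in C$ with

$$\langle Az-a,\,c-z\rangle\ge 0,\qquad \forall c\in C. \tag{AVI}$$

It has a solution exactly when $a$ is in the range of the normal map $A_C=A\pi_C+I-\pi_C$ [16]. Let $K=\operatorname{rec}C$, and let $K^D$ be the dual cone. Every solution satisfies the linear system

$$z\in C,\qquad Az-a\in K^D.$$

The problem is called *feasible* if this system is consistent.

The standard existence theorems involve $C$ only through $K$. Extending work of Lemke [14] and Eaves [7], Cao and Ferris [5] proved that feasible problems are solvable when $A$ is an $L$-matrix with respect to $K$ and is invertible on $\operatorname{lin}K$. Kim, Huber and Ferris [10] gave a structure-preserving algorithm for this class. For copositive-plus matrices, Cao and Ferris [4] dispensed with invertibility by removing the lineality space. Degree theory supplies another condition: if $A_K$ vanishes only at the origin and has nonzero degree, then every $A_C$ is onto [8, 9]. All these conditions are sufficient ones. Our subject is the exact condition that they approximate.

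**Definition 1.1.** *Let $K$ be a polyhedral cone. The pair $(A,K)$ is* universally solvable *if $\mathrm{AVI}(A,a,C)$ has a solution for every $a$ and every polyhedron $C$ with $\operatorname{rec}C=K$. It is an* $R_0$ pair *if $z\in K$, $Az\in K^D$ and $\langle z,Az\rangle=0$ imply $z=0$.*

From now on $A$ is symmetric, so that (AVI) describes the stationary points of a quadratic program, possibly nonconvex and unbounded. The $R_0$ condition holds whenever $A$ is nonsingular on the span of each face of $K$, and is therefore generic. Put $q(z)=\frac12\langle z,Az\rangle$ and

$$K^\sharp=\{z: Az\in K^D\},\qquad N=\{z\in K: q(z)<0\},\qquad N^\sharp=\{z\in K^\sharp: q(z)<0\}.$$

We first reduce any $R_0$ pair to one with a pointed cone. For a pointed cone, and a matrix with $m\ne5$ negative eigenvalues, our main result is that *an $R_0$ pair is universally solvable if and only if $N$ or $N^\sharp$ is not contractible* (Theorem 5.2). The empty set counts as non-contractible. Under the same assumptions, every feasible problem is solvable if and only if this condition holds or $-K^D\subset AK$. For $m=5$ the condition is sufficient but not necessary (Theorem 5.4).

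For $K=\mathbb R^n_+$, solvability on the single set $C=K$ is the $Q$-matrix property. Naiman and Stone [15] characterized that property homologically and gave an algorithm to test it. In contrast, universal solvability is not even recursively enumerable (Theorem 5.5). Hence no effective list of matrix classes can exhaust the pairs for which the recession cone guarantees a solution.

The sufficiency part of the criterion is Morse theory at infinity, in the spirit of [2]. Its converse uses the h-cobordism theorem to remove a critical point of an auxiliary function; King [11] used h-cobordisms in a related way to classify isolated critical points. The principal new step is in Section 4. There we turn such a removal into a convex polyhedron, without changing the matrix, the recession cone or the dimension. We know of no earlier converse of this kind.

Our notation follows [17]. The Euclidean norm is $|\cdot|$, the projection onto $C$ is $\pi_C$, and $K^D=\{v:\langle v,k\rangle\ge0\ \forall k\in K\}$. A cone is pointed if $\operatorname{lin}K=K\cap-K=\{0\}$. We also write $\mathrm{AVI}(A,a,C)$ when $C$ is closed and convex but not polyhedral. The symbol $\simeq$ denotes homotopy equivalence.

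## 2. Basic Reductions

We use the $R_0$ condition mostly in the following form.

**Lemma 2.1.** *Let $(A,K)$ be an $R_0$ pair and let $\beta>0$. The set of points $z$ satisfying*

$$\operatorname{dist}(z,K)\le\beta,\qquad \langle Az,k\rangle\ge-\beta|k|\quad\forall k\in K,\qquad \langle z,Az\rangle\le\beta(1+|z|)$$

*is bounded.*

*Proof.* Otherwise some limit $d$ of the vectors $z/|z|$ satisfies $d\in K$, $Ad\in K^D$ and $\langle d,Ad\rangle\le0$. Thus $\langle d,Ad\rangle=0$, although $|d|=1$. □

Our first reduction removes the lineality space. It is a coordinate-free form of the two steps in [4], a Schur complement and the elimination of multipliers, with symmetry and $R_0$ in place of copositivity.

**Proposition 2.2.** *Let $(A,K)$ be an $R_0$ pair. Put*

$$L=\operatorname{lin}K,\quad U=(AL)^\perp,\quad L_0=L\cap U,\quad V=U\cap L_0^\perp,\quad K'=K\cap V,\quad A'=\pi_VA|_V.$$

*Then $K'$ is pointed and $(A',K')$ is an $R_0$ pair in $V$. The pair $(A,K)$ is universally solvable if and only if $(A',K')$ is. The same equivalence holds for the property that every feasible problem is solvable.*

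*Proof.* We have $L\cap V=\{0\}$, so $K'$ is pointed. Also $K\cap U=K'+L_0$ and $(K\cap U)^D=K^D+AL$.

Suppose $z$ solves $\mathrm{AVI}(A',0,K')$. Since $Az\perp L$, we have $Az\in(K\cap U)^D$, so $A(z-l)\in K^D$ for some $l\in L$. Moreover $z-l\in K$ and $\langle z-l,A(z-l)\rangle=0$. Hence $z=l\in L\cap V=\{0\}$, and the reduced pair is $R_0$.

If $l\in L$ and $Al\in K^D$, then $\langle l,Al\rangle=0$, so $l=0$. It follows that $A$ is injective on $L$. It also follows that $K^D\cap AL=\{0\}$, which means $K+U=\mathbb R^n$. Given $a$ and $C$, we can therefore choose $z_0$ with $Az_0-a\in L^\perp$, and

$$C_1=\{z\in C: Az-a\in L^\perp\}=C\cap(z_0+U)$$

is nonempty.

A solution on $C$ lies in $C_1$ and is a solution there. Conversely, let $z$ be a solution on $C_1$. The normal cone of $C_1$ at $z$ is that of $C$ plus $AL$. So for some $l\in L$ the vector $a-A(z+l)$ is normal to $C$ at $z$, and thus at $z+l$. Hence $z+l$ is a solution on $C$. The same argument, with $-K^D$ in place of the normal cone, applies to feasibility.

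Now $C_1=z_0+L_0+C'$, where $C'=(C-z_0)\cap V$ has recession cone $K'$. The $L_0$ components drop out of (AVI). The problem on $C_1$ is thus equivalent to $\mathrm{AVI}(A',a',C')$, with $a'=\pi_V(a-Az_0)$.

Finally, every $a'$ and $C'$ arise in this way. Take $C=C'+K$ and $z_0=0$, and choose $a\in L^\perp$ with $\pi_Va=a'$. This is possible because $L\cap V=\{0\}$. □

Our second reduction leaves an unconstrained problem in $m$ variables, where $m$ is the number of negative eigenvalues of $A$. Linear changes of variables act on $A$ by congruence and preserve (AVI). We may therefore use *normal coordinates*, in which

$$A=\operatorname{diag}(I_p,0,-I_m),\qquad z=(x,u,y),\qquad q(z)=\tfrac12|x|^2-\tfrac12|y|^2 .$$

For a nonempty closed convex set $C$ with $\operatorname{rec}C\cap\ker A=\{0\}$, define

$$\varphi_{C,a}(w)=\min_{z\in C}\ \big\{q(z)-\langle a,z\rangle+|y-w|^2\big\},\qquad w\in\mathbb R^m. \tag{1}$$

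We abbreviate $\varphi_{K,0}$ to $\varphi_K$. For an $R_0$ pair, $K\cap\ker A=\{0\}$.

**Lemma 2.3.** *The minimum in* (1) *is attained. A point $z=(x,u,y)\in C$ attains it if and only if $z'=(x,u,2w-y)$ satisfies*

$$\langle Az'-a,\,c-z\rangle\ge0,\qquad\forall c\in C. \tag{2}$$

*The function $\varphi_{C,a}+|\cdot|^2$ is convex with Lipschitz gradient, and $\nabla\varphi_{C,a}(w)=2(w-y)$. The problem $\mathrm{AVI}(A,a,C)$ is solvable if and only if $\varphi_{C,a}$ has a critical point.*

*Proof.* The objective in (1) equals $\frac12|x|^2-\langle a,z\rangle+\frac12|y-2w|^2-|w|^2$. It is convex in $z$, with gradient $Az'-a$. It is coercive on $C$, because $|z|=O(1+|x|+|y|)$ there.

Minimizing first over $(x,u)$ shows that $\varphi_{C,a}(w)+|w|^2$ is the Moreau envelope, evaluated at $2w$, of a closed proper convex function of $y$. This gives the assertions about the gradient [17, §31]. Lastly, (2) becomes (AVI) when $w=y$. □

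By [17, Theorem 25.7], pointwise convergence of functions of the form (1) to another such function implies $C^1$ convergence on compact sets.

For $m\ge1$, let $\mathcal H_m$ consist of the functions on $\mathbb R^m$ that are positively homogeneous of degree two, have Lipschitz gradient, and have no critical point other than $0$. We give $\mathcal H_m$ the topology of uniform convergence of gradients on the unit sphere.

**Lemma 2.4.** *If $(A,K)$ is an $R_0$ pair with $m\ge1$, then $\varphi_K\in\mathcal H_m$ and*

$$\{\varphi_K<0\}\simeq N,\qquad \{\varphi_K>0\}\simeq N^\sharp.$$

*Conversely, if $A$ is nonsingular and $\varphi_K\in\mathcal H_m$, then $(A,K)$ is an $R_0$ pair.*

*Proof.* The critical points of $\varphi_K$ are the $y$-components of the solutions of $\mathrm{AVI}(A,0,K)$. If $A$ is nonsingular, a solution with $y=0$ is the unique minimizer in (1) for $w=0$, and so is zero. This proves the assertions about $\mathcal H_m$.

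For $C=K$ and $a=0$, condition (2) says that $z\in K$, $z'\in K^\sharp$ and $\langle Az',z\rangle=0$. Hence $\langle Az,c-z'\rangle\ge0$ for all $c\in K^\sharp$. This is the optimality condition for $z'$ in (1) with $K^\sharp$ in place of $C$. Since $q(z)+q(z')=q(z-z')=-2|y-w|^2$, the two optimal values add to zero. That is,

$$-\varphi_K(w)=\min_{z\in K^\sharp}\{q(z)+|y-w|^2\}.$$

For $E=K$ or $E=K^\sharp$, consider the relatively open set

$$\{(z,w)\in E\times\mathbb R^m: q(z)+|y-w|^2<0\}.$$

Both of its projections have convex fibers and local constant sections. A partition of unity gives a global section of each, and straight-line homotopies show that each is a homotopy equivalence onto its image. The images are $N$ and $\{\varphi_K<0\}$ in the first case, and $N^\sharp$ and $\{\varphi_K>0\}$ in the second. □

## 3. Removable Functions

Call $\psi\in\mathcal H_m$ *removable* if it agrees outside some ball with a function $G:\mathbb R^m\to\mathbb R$ that has locally Lipschitz gradient and no critical points. Replacing $G$ by $t^{-2}G(t\,\cdot)$ makes the ball as small as we wish.

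**Lemma 3.1.** *Let $\psi\in\mathcal H_m$.*

*(a) Suppose $G$ has locally Lipschitz gradient and no critical points, and $t^{-2}G(t\,\cdot)\to\psi$ in $C^1$ on compact sets as $t\to\infty$. Then $\psi$ is removable.*

*(b) Removability and the homotopy types of $\{\psi<0\}$ and $\{\psi>0\}$ are locally constant on $\mathcal H_m$.*

*Proof.* Fix a smooth function $\chi$ equal to $1$ for $|w|\le1$ and to $0$ for $|w|\ge2$. If $F_1$ and $F_2$ are sufficiently $C^1$-close to $\psi$ on the annulus $1\le|w|\le2$, then $\chi F_1+(1-\chi)F_2$ has no critical point in that annulus.

For (a), take $F_1=t^{-2}G(t\,\cdot)$ and $F_2=\psi$. For (b), suppose $\psi_1,\psi_2$ are near $\psi$ and $\psi_1$ is removable. Let $F_1$ have no critical points and agree with $\psi_1$ for $|w|\ge1/2$, and let $F_2=\psi_2$. This shows that $\psi_2$ is removable.

For the homotopy types, work on the unit sphere. By Euler's identity there is $\eta>0$ such that the spherical gradient $X$ of $\psi$ does not vanish where $|\psi|\le2\eta$. A nearby function $\psi'$ satisfies $|\psi'-\psi|<\eta$ and increases along $X$ in this band. The flow of $-X$ therefore deforms $\{\psi'<0\}$ onto $\{\psi\le-\eta\}$. The positive set is handled in the same way. □

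We need two results from differential topology.

**Relative h-cobordism theorem** ([18]; see also [22, Chapter 5]). *Let $\Omega$ be a compact smooth simply connected cobordism, of dimension at least six, between manifolds with boundary $\Omega_-$ and $\Omega_+$. Suppose both inclusions $\Omega_\pm\subset\Omega$ are homotopy equivalences. Then any product structure on the side boundary of $\Omega$ extends to a product structure on $\Omega$.*

**Existence of corks** ([1]; [12, Theorem and Addendum (B)] together with [6]). *The standard $S^4$ is the union of two compact contractible smooth four-dimensional submanifolds $S_-$ and $S_+$, meeting along their common boundary $Z$, such that the identity of $Z$ does not extend to a diffeomorphism $S_-\to S_+$.*

**Proposition 3.2.** *If $\psi\in\mathcal H_m$ is removable, then $\{\psi<0\}$ and $\{\psi>0\}$ are contractible. The converse holds for $m\ne5$ and fails for $m=5$.*

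*Proof.* Let $G$ be as in the definition. Since $|\nabla G|$ is bounded away from zero, the flow of $\nabla G/|\nabla G|^2$ is complete. It deforms $\mathbb R^m$ onto $\{G\le-T\}$. For large $T$ this set is $\{\psi\le-T\}$, a radial deformation retract of $\{\psi<0\}$. The same argument applies to $-G$.

For the converse, Lemma 3.1(b) lets us assume that $\psi$ is smooth away from $0$. The sets $S_\pm=\{w\in S^{m-1}:\pm\psi(w)\ge0\}$ are then compact contractible manifolds with common boundary $Z$.

Let $m\le4$. Then $Z$ is empty or a homology sphere of dimension at most two. The smooth Schoenflies theorem in these dimensions and the disc theorem give an isotopy of $S^{m-1}$ taking $S_-$ to a hemisphere. This isotopy, followed by linear interpolation, joins $\psi$ within $\mathcal H_m$ to $w_1|w|$ or its negative.

The function $w_1|w|$ is removable. Replace it by $w_1\kappa(|w|)$, where $\kappa$ is smooth, positive, nondecreasing, constant near $0$, and equal to the identity for large arguments. The partial derivative in $w_1$ is then positive. By Lemma 3.1(b), $\psi$ is removable.

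For the remaining cases choose $\eta>0$ so that $\psi|_{S^{m-1}}$ has no critical value in $[-\eta,\eta]$, and put

$$\Omega=\{|w|\le1,\ |\psi(w)|\le\eta\},\qquad \Omega_\pm=\{|w|\le1,\ \psi(w)=\pm\eta\}.$$

The side boundary $\Omega\cap S^{m-1}$ is a product $Z\times[-\eta,\eta]$, with $\psi$ as second coordinate. Radial projection identifies $\Omega_\pm$ with $S_\pm$ minus an open collar. Thus $\Omega_\pm$ are contractible, and so is the star-shaped set $\Omega$.

Let $m\ge6$. The relative h-cobordism theorem gives a smooth function $f:\Omega\to[-\eta,\eta]$ that has no critical points and equals $\psi$ on $\partial\Omega$. No convex combination of $df$ and $d\psi$ vanishes on $\partial\Omega$. Indeed, they are positive multiples of each other on $\Omega_\pm$, and they have the same nonzero restriction to the side.

Take a logarithmic cutoff $\chi$, supported in a small neighborhood of $\partial\Omega$ and equal to $1$ near $\partial\Omega$, with $|\nabla\chi|\le\varepsilon/\operatorname{dist}(\cdot,\partial\Omega)$. Since $|\psi-f|=O(\operatorname{dist}(\cdot,\partial\Omega))$, the function $f+\chi(\psi-f)$ has no critical points when $\varepsilon$ is small. Extending it by $\psi$ shows that $\psi$ is removable.

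Let $m=5$. Choose $\psi\in\mathcal H_5$, smooth away from $0$, for which $S_\pm$ form the cork decomposition above. Suppose $\psi$ were removable. After mollifying and rescaling, we would have a smooth $G$ without critical points that agrees with $\psi$ outside a small ball in the interior of $\Omega$, and satisfies $|G|<\eta$ on that ball.

Choose a vector field $X$ on $\Omega$, tangent to the side, with $dG(X)=1$. Its flow gives a diffeomorphism $\Omega_-\to\Omega_+$. In the product coordinates that the flow induces on the side, this diffeomorphism sends $(\zeta,-\eta)$ to $(\zeta,\eta)$. Restoring the collars by $(\zeta,-s)\mapsto(\zeta,s)$ and smoothing the seam gives a diffeomorphism $S_-\to S_+$ that fixes $Z$. This is a contradiction. □

## 4. Construction of Unsolvable Problems

Throughout this section $(A,K)$ is an $R_0$ pair, $K$ is pointed, $m\ge1$, and $\varphi_K$ is removable. We also assume that the first unit vector $e$ of the $x$-space satisfies

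$$e\in K,\qquad \langle Ae,k\rangle>0\quad\forall k\in K\setminus\{0\}. \tag{3}$$

We shall construct a polyhedron $C$ with $\operatorname{rec}C=K$ on which $\mathrm{AVI}(A,0,C)$ has no solution.

We may suppose that $A$ is nonsingular. Indeed, since $K\cap\ker A=\{0\}$, deleting the $u$-coordinates maps $K$ onto a pointed polyhedral cone $\bar K$. It preserves $\varphi_K$ and (3), and hence the $R_0$ condition by Lemma 2.4. If there is no solution on $\bar P+\bar K$, with $\bar P$ a polytope, there is none on $P+K$, where $P$ is $\bar P$ with $u=0$.

Thus $z=(x,y)$, and we write $[z,c]=\langle Az,c\rangle$.

The difficulty is that functions of the form (1) satisfy convexity constraints, while the function $G$ in the definition of removability need not. We begin by recording these constraints.

Let $W$ be the closed unit ball of $\mathbb R^m$. A *profile* is a pair $(\varphi,x)$, where $\varphi:W\to\mathbb R$ is $C^1$ and $x:W\to\mathbb R^p$ is continuous. Associate with it

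$$r=\tfrac12\nabla\varphi,\qquad \sigma=(x,r),\qquad z_w=(x(w),\,w-r(w)),\qquad z'_w=(x(w),\,w+r(w)),$$

$$g_w=\varphi(w)-q(z_w)-|r(w)|^2,\qquad B(v,w)=g_v-g_w+[z'_w,\,z_v-z_w].$$

The profile is *admissible* if $B\ge0$ on $W\times W$. With $h=v-w$, expansion gives

$$B(v,w)=T(v,w)+\tfrac12|h|^2-\tfrac12|\sigma(v)-\sigma(w)|^2, \tag{4}$$

where

$$T(v,w)=\varphi(v)-\varphi(w)-\langle r(v)+r(w),h\rangle.$$

Admissibility is thus a form of the interpolation inequality for functions with Lipschitz gradient, due to Wells [23] and Le Gruyer [13]; see also [20]. Since $T$ is antisymmetric, the map $\sigma$ of an admissible profile is 1-Lipschitz.

Two consequences of (4) will be used.

**(S)** Multiplying an admissible profile by $\theta\in[0,1]$ gives a profile with $B(v,w)\ge\frac12(1-\theta)|h|^2$.

**(P)** Suppose we add to an admissible profile another one, whose map $\sigma$ has total variation at most $\eta|h|$ along the segment $[w,v]$, where $\eta\le1$. Then $B(v,w)$ decreases by at most $3\eta|h|^2$.

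For (P), integration by parts gives $T(v,w)=\int_0^1(1-2s)\,d\langle r(w+sh),h\rangle$. So $T$ changes by at most $\eta|h|^2$, and the last term of (4) changes by at most $(\eta+\eta^2/2)|h|^2$.

The cone has its own profile $(\varphi_0,x_0)$. Here $\varphi_0=\varphi_K$, and $x_0(w)$ is the $x$-component of the minimizer in (1). For this profile, Lemma 2.3 gives

$$z_w\in K,\qquad z'_w\in K^\sharp,\qquad [z'_w,z_w]=0,\qquad g_w=0. \tag{5}$$

It is therefore admissible. Its map $\sigma_0=(x_0,r_0)$ is positively homogeneous, so $|\sigma_0(w)|\le|w|$ and $|\varphi_0(w)|=|\langle w,r_0(w)\rangle|\le|w|^2$.

**Lemma 4.1.** *There is a sequence of admissible profiles, each with $r$ nowhere zero on $W$, along which $(\varphi,x,r)$ converges uniformly to $(\varphi_0,x_0,r_0)$.*

*Proof.* Fix $\delta\in(0,1)$, put $\varepsilon=\delta/72$, and consider

$$(\varphi_1,x_1)=(1-\delta)|w|^\varepsilon(\varphi_0,x_0).$$

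We claim that this profile satisfies

$$B(v,w)\ge\tfrac14\delta|h|^2. \tag{6}$$

Let $v\ne w$, $\rho=\max\{|v|,|w|\}$ and $\theta=(1-\delta)\rho^\varepsilon$. By (S), the profile $\theta(\varphi_0,x_0)$ has $B\ge\frac12\delta|h|^2$. The map $\sigma$ of the difference $(\varphi_1,x_1)-\theta(\varphi_0,x_0)$ is

$$\xi\mapsto(1-\delta)\Big\{(|\xi|^\varepsilon-\rho^\varepsilon)\,\sigma_0(\xi)+\big(0,\ \tfrac12\varepsilon|\xi|^{\varepsilon-2}\varphi_0(\xi)\,\xi\big)\Big\}.$$

It is continuous. For $0<|\xi|\le\rho$, its local Lipschitz constant at $\xi$ is at most

$$(\rho^\varepsilon-|\xi|^\varepsilon)+\varepsilon+\tfrac52\varepsilon\ \le\ \varepsilon\big(\log(\rho/|\xi|)+4\big).$$

Parametrize the segment by $s\in[0,1]$, starting from an endpoint of norm $\rho$. Then $|\xi|\ge\rho\,|1-s\ell|$, where $\ell=|h|/\rho\in(0,2]$, and

$$\int_0^1\log\frac1{|1-s\ell|}\,ds\le2.$$

The total variation is therefore at most $6\varepsilon|h|$. By (P), $B\ge(\frac12\delta-18\varepsilon)|h|^2$, which is (6).

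We now use this margin to remove the critical point at $0$. Let $G$ have locally Lipschitz gradient and no critical points, and agree with $\varphi_0$ for $|w|\ge1$. Let $\kappa$ be smooth and nondecreasing, with $\kappa=1$ on $[0,2]$ and $\kappa(s)=s^\varepsilon$ for $s\ge3$. Put $G_1(w)=\kappa(|w|)G(w)$.

The function $G_1$ has no critical points. This is clear for $|w|<2$. Elsewhere its radial derivative is a positive multiple of $\varphi_0$, and at a zero of $\varphi_0$ its gradient is $\kappa\nabla\varphi_0\ne0$.

The difference $G_1-|w|^\varepsilon\varphi_0$ has compact support and Lipschitz gradient. For $\tau>0$ define

$$\varphi(w)=(1-\delta)\tau^{2+\varepsilon}G_1(w/\tau).$$

Then $\varphi$ has no critical points. The function $\varphi-\varphi_1$ vanishes for $|w|\ge3\tau$, and its gradient has Lipschitz constant $O(\tau^\varepsilon)$. Choose $\tau<1/3$ so small that this constant is at most $\delta/6$. By (6) and (P), the profile $(\varphi,x_1)$ is admissible. These profiles converge as required when $\delta\to0$. □

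Next we realize the profiles by convex functions.

**Lemma 4.2.** *There are a Lipschitz convex function $g:\mathbb R^n\to\mathbb R$ and a number $\beta\ge0$ such that no point $z$ of $D=\{z:\operatorname{dist}(z,K)\le\beta\}$ satisfies*

$$[z,c-z]+g(c)-g(z)\ge0,\qquad\forall c\in D. \tag{7}$$

*Proof.* Using the $j$th profile of Lemma 4.1, put

$$g^j(z)=\max_{w\in W}\ \{g_w-[z'_w,\,z-z_w]\},\qquad \beta_j=\max_{w\in W}\operatorname{dist}(z_w,K),$$

and let $D_j$ be the corresponding set $D$. Then $\beta_j\to0$. The functions $g^j$ are uniformly Lipschitz. They converge, uniformly on compact sets, to the function $g^0$ formed from the profile of the cone. By (5), and since $z'_0=0$ for that profile, $g^0=0$ on $K$.

Suppose that for every $j$ some $z^j=(x^j,y^j)\in D_j$ satisfies (7). Taking $c=z^j+k$ with $k\in K$, and then $c=0$, we see from Lemma 2.1 that the sequence is bounded. Each cluster point solves $\mathrm{AVI}(A,0,K)$. Hence $z^j\to0$.

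Fix $j$ so large that $w:=y^j$ lies in $W$. The quadratic function $\Phi(z)=q(z)+|y-w|^2$ is strictly convex. Its gradient at $z^j$ is $Az^j$, so (7) says that $z^j$ minimizes $\Phi+g^j$ on $D_j$.

The gradient of $\Phi$ at $z_w$ is $Az'_w$. By admissibility, the affine function with index $w$ attains the maximum defining $g^j(z_w)$. Thus $-Az'_w\in\partial g^j(z_w)$, and $z_w\in D_j$ also minimizes $\Phi+g^j$. Consequently $z^j=z_w$, so $w=w-r(w)$. This contradicts $r(w)\ne0$. □

The function $g$ can be absorbed into the set if we allow one more positive eigenvalue. Write the points of $\mathbb R^{n+1}$ as $(z,t)$, and let $\hat A=\operatorname{diag}(A,1)$ and $\hat K=K\times\{0\}$.

**Lemma 4.3.** *There is a nonempty closed convex set $\hat C=\hat C+\hat K$, lying within bounded distance of $\hat K$, such that $\mathrm{AVI}(\hat A,0,\hat C)$ has no solution.*

*Proof.* Take $g$ and $D$ from Lemma 4.2. By (3) there is $\lambda>0$ such that $\tilde g=g-\lambda[e,\cdot]$ satisfies $\tilde g(z+k)\le\tilde g(z)$ for all $k\in K$. For large integers $j$, consider the function $q(z+\lambda e)+\frac12(j+t/j)^2$ on the set

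$$C_j=\{(z,t): z\in D,\ \tilde g(z)\le t,\ |t|\le j\}=C_j+\hat K.$$

A stationary point $(z_j,t_j)$ satisfies

$$[z_j+\lambda e,\,c-z_j]+\mu_j(t-t_j)\ge0,\qquad\forall(c,t)\in C_j,$$

where $\mu_j=1+t_j/j^2$ lies within $1/j$ of $1$.

Suppose stationary points exist for infinitely many $j$. Testing with $(z_j+k,t_j)$ shows that $z_j+\lambda e\in K^\sharp$. For fixed $c\in D$ and large $j$, testing with $(c,\tilde g(c))$ and using $t_j\ge\tilde g(z_j)$ gives

$$[z_j+\lambda e,\,c-z_j]+\mu_j\big(\tilde g(c)-\tilde g(z_j)\big)\ge0.$$

The choice $c=0$ and Lemma 2.1 show that $(z_j)$ is bounded. A cluster point then satisfies (7), which is impossible.

So some $C_j$ contains no stationary point. Let $\hat C$ be its image under the map $(z,t)\mapsto(z+\lambda e,\ j+t/j)$. □

It remains to eliminate the extra coordinate, which we do by folding it onto the direction $e$.

**Theorem 4.4.** *Under the assumptions of this section, there is a polyhedron $C$ with $\operatorname{rec}C=K$ such that $\mathrm{AVI}(A,0,C)$ has no solution.*

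*Proof.* Apply Lemma 2.3 to $\hat A$ and $\hat C$. For each $w\in\mathbb R^m$ it gives a point $(x_w,y_w,t_w)\in\hat C$ with $y_w\ne w$ such that, with $y'_w=2w-y_w$,

$$\langle x_w,x-x_w\rangle+t_w(t-t_w)-\langle y'_w,y-y_w\rangle\ge0,\qquad\forall(x,y,t)\in\hat C. \tag{8}$$

In particular $(x_w,y'_w)\in K^\sharp$.

Form $\tilde x_w$ from $x_w$ by replacing its first coordinate $x_{w,1}$ with $(x_{w,1}^2+t_w^2)^{1/2}$. By the Cauchy–Schwarz inequality in the plane,

$$\langle\tilde x_w,\tilde x_v\rangle\ge\langle x_w,x_v\rangle+t_wt_v,$$

with equality when $v=w$. Put $\zeta_w=(\tilde x_w,y_w)$ and $\zeta'_w=(\tilde x_w,y'_w)$. Then (8) yields

$$[\zeta'_w,\ \zeta_v-\zeta_w]\ge0,\qquad\forall v,w\in\mathbb R^m.$$

The fold adds a nonnegative multiple of $e$, and $e\in K\cap K^\sharp$. Hence $\zeta'_w\in K^\sharp$, and the points $\zeta_w$ lie within bounded distance of $K$.

Let $C_\infty$ be the closure of $\operatorname{conv}\{\zeta_w: w\in\mathbb R^m\}+K$. We have shown that $[\zeta'_w,c-\zeta_w]\ge0$ for all $c\in C_\infty$. By Lemma 2.3, $\zeta_w$ attains the minimum defining $\varphi_{C_\infty,0}(w)$, and

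$$\nabla\varphi_{C_\infty,0}(w)=2(w-y_w)\ne0$$

for every $w$. Thus $\mathrm{AVI}(A,0,C_\infty)$ has no solution.

Finally, let $c_1,c_2,\dots$ be dense in $C_\infty$, and put $P_j=\operatorname{conv}\{c_1,\dots,c_j\}+K$. Suppose $\mathrm{AVI}(A,0,P_j)$ had a solution $z_j$ for every $j$. Then $\operatorname{dist}(z_j,K)$ is bounded, $Az_j\in K^D$, and $[z_j,z_j]\le[z_j,c_1]$. By Lemma 2.1 the sequence has a cluster point, and this point solves $\mathrm{AVI}(A,0,C_\infty)$. Hence some $P_j$ is the required polyhedron. □

## 5. Recession Conditions for Symmetric Normal Maps

Let $K$ be pointed. The problem on $C=K$ is feasible exactly when $a$ belongs to the polyhedral cone

$$H=AK-K^D.$$

We have $H=\mathbb R^n$ if and only if some $e\in K$ satisfies $Ae\in\operatorname{int}K^D$. In that case every problem with recession cone $K$ is feasible, as one sees by moving far in the direction $e$. We dispose of the other case first.

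**Proposition 5.1.** *Let $(A,K)$ be an $R_0$ pair with $K$ pointed. If $-K^D\subset AK$, every feasible problem with recession cone $K$ is solvable. If $-K^D\not\subset AK$ and $H\ne\mathbb R^n$, some feasible problem with recession cone $K$ is unsolvable.*

*Proof.* In the first case, a feasible point $z$ satisfies $a-Az=Ak$ for some $k\in K$, and $z+k$ is a solution.

In the second case $H\ne AK$. The cone $H$ has interior points, and $AK$ is pointed because $K\cap\ker A=\{0\}$. We claim that there is a point $a\in\partial H\setminus AK$. If $H$ is not a half-space, this follows from $H=\operatorname{conv}\partial H$ [17, Theorem 18.4]. If $H$ is a half-space and $\partial H\subset AK$, then $n=1$ and $AK=H$, a contradiction.

Choose $d\ne0$ with $\langle d,a\rangle=0$ and $\langle d,\cdot\rangle\le0$ on $H$. Then $d\in K$, so $Ad\ne0$. The cone $AK-\mathbb R_+a$ is pointed, so some $c$ has negative inner product with all its nonzero elements. In particular $\langle c,Ad\rangle<0$ and $\langle c,a\rangle>0$.

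Let $C=[0,Tc]+K$ with $T>0$. The problem $\mathrm{AVI}(A,a,C)$ is feasible, since $K\subset C$ and $a\in H$. A solution $z=sc+k$ satisfies

$$0\le\langle d,Az-a\rangle=s\langle Ad,c\rangle+\langle d,Ak\rangle.$$

This forces $s=0$, so $z\in K$. Testing (AVI) with $0$ and applying Lemma 2.1 bounds $z$ independently of $T$. Testing with $Tc$ gives

$$\langle Az-a,z\rangle\le T\langle Az-a,c\rangle\le-T\langle a,c\rangle,$$

which is impossible for large $T$. □

We can now prove the main result. By Proposition 2.2, it applies to every $R_0$ pair once the lineality space has been removed.

**Theorem 5.2.** *Let $A$ be a symmetric matrix with $m$ negative eigenvalues, let $K$ be a pointed polyhedral cone, and suppose that $(A,K)$ is an $R_0$ pair.*

*(a) If $N$ or $N^\sharp$ is not contractible, then $(A,K)$ is universally solvable.*

*(b) If $m\ne5$ and both sets are contractible, then $(A,K)$ is not universally solvable.*

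*(c) For any $m\ge1$, the pair fails to be universally solvable if and only if $\varphi_K$ is removable in every system of normal coordinates.*

*(d) Every feasible problem with matrix $A$ and recession cone $K$ is solvable if and only if $(A,K)$ is universally solvable or $-K^D\subset AK$.*

*Proof.* If $m=0$, then $N$ is empty, and every problem is solvable by Lemma 2.3. So let $m\ge1$. We start with (c).

Suppose $\mathrm{AVI}(A,a,C)$ is unsolvable, where $C=P+K$ and $P$ is a polytope. In any normal coordinates, $G=\varphi_{C,a}$ has no critical points. Moreover

$$t^{-2}G(tw)=\varphi_{P/t+K,\ a/t}(w)\longrightarrow\varphi_K(w)\qquad(t\to\infty),$$

since the minimizers stay bounded. The convergence is $C^1$ on compact sets, so $\varphi_K$ is removable by Lemma 3.1(a).

Conversely, suppose $\varphi_K$ is removable in all normal coordinates. Then $N\ne\emptyset$ by Proposition 3.2 and Lemma 2.4, so $K\ne\{0\}$. If $H\ne\mathbb R^n$, some problem is infeasible and hence unsolvable.

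Otherwise, take $e\in K$ with $Ae\in\operatorname{int}K^D$. Then $e\ne0$ and $\langle e,Ae\rangle>0$. After scaling, $e$ is the first basis vector of a system of normal coordinates, and (3) holds. Theorem 4.4 provides an unsolvable problem. This proves (c).

Parts (a) and (b) follow from (c), Lemma 2.4 and Proposition 3.2. Part (d) follows from Proposition 5.1 and the fact that all problems are feasible when $H=\mathbb R^n$. □

The next lemma shows that, up to approximation and scaling, every member of $\mathcal H_m$ occurs, already for the matrix $J_m=\operatorname{diag}(1,-I_m)$. For a convex body $\Pi\subset\mathbb R^m$ with $0$ in its interior, let

$$K_\Pi=\{(x,y): x\ge0,\ y\in x\Pi\}.$$

This cone is pointed, and $e=(1,0)$ satisfies (3). So when $\Pi$ is a polytope, all problems for $(J_m,K_\Pi)$ are feasible.

**Lemma 5.3.** *Every neighborhood of a function $\psi\in\mathcal H_m$ contains a positive multiple of $\varphi_{K_\Pi}$, for some rational polytope $\Pi$ such that $(J_m,K_\Pi)$ is an $R_0$ pair.*

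*Proof.* We may assume that $\psi$ is smooth away from $0$. For small $\varepsilon>0$, the function $|y|^2+2\varepsilon\psi(y)$ is convex and positive away from $0$. It is therefore the squared gauge of a convex body $\Pi_\varepsilon$. For the corresponding cone, (1) becomes

$$\varphi(w)=\min_y\{\varepsilon\psi(y)+|y-w|^2\}.$$

The minimizer satisfies $\nabla\varphi(w)=2(w-y)=\varepsilon\nabla\psi(y)$. Hence $\varphi/\varepsilon\to\psi$ in $C^1$ on compact sets as $\varepsilon\to0$.

Fix a small $\varepsilon$ and approximate $\Pi_\varepsilon$ by rational polytopes. The functions (1) converge pointwise, and thus in $C^1$ on compact sets. Eventually they lie in $\mathcal H_m$, and Lemma 2.4 gives the $R_0$ condition. □

**Theorem 5.4.** *There is a pointed rational polyhedral cone $K\subset\mathbb R^6$ such that $(J_5,K)$ is a universally solvable $R_0$ pair, although both $N$ and $N^\sharp$ are contractible.*

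*Proof.* Apply Lemma 5.3 to the non-removable function $\psi\in\mathcal H_5$ of Proposition 3.2. Then use Lemma 3.1(b), Lemma 2.4 and Theorem 5.2(c). □

It is instructive to compare the criterion with degree theory; this comparison is not needed in the proofs. If $A=\operatorname{diag}(I_p,-I_m)$, the normal map $A_K$ preserves the $x$-component, and $A_K(0,2w)=(0,\nabla\varphi_K(w))$. Its degree is therefore that of $\nabla\varphi_K$, which by the classical index formula is $1-\chi(N)$, with $\chi$ the Euler characteristic.

Now apply Lemma 5.3 to a function whose negative set on $S^2$ is a disjoint union of a disc and an annulus. This gives a universally solvable pair of degree zero in $\mathbb R^4$.

For the last theorem we use a result of Novikov [21, §10]; see also [19, Appendix]. It states that no algorithm decides whether a finite simplicial complex of dimension at most five is contractible. Contractibility is semidecidable, since it amounts to simple connectivity and vanishing reduced homology. So the non-contractible complexes of dimension at most five do not form a recursively enumerable set.

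**Theorem 5.5.** *Neither of the following sets is recursively enumerable, and in particular neither is decidable:*

*(a) the rational polyhedral cones $K\subset\mathbb R^{13}$ for which $(J_{12},K)$ is universally solvable;*

*(b) the symmetric integer matrices $M$, of arbitrary order $n$, for which $(M,\mathbb R^n_+)$ is universally solvable.*

*This remains true if we restrict attention to $R_0$ pairs for which all problems are feasible.*

*Proof.* Let $\Delta$ be a nonempty finite complex of dimension at most five. Embed it in $S^{11}$ and take a smooth regular neighborhood. The complement is simply connected by general position. Choose $\psi\in\mathcal H_{12}$ negative in the interior of the neighborhood and positive outside it.

By Lemmas 5.3, 3.1(b) and 2.4, there is a rational polytope $\Pi$ such that

$$(J_{12},K_\Pi)\text{ is an }R_0\text{ pair},\qquad N\simeq\Delta,\qquad N^\sharp\text{ is simply connected}. \tag{9}$$

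Such a polytope can be computed from $\Delta$. The first condition in (9) is decidable by quantifier elimination. Finite complexes homotopy equivalent to the semialgebraic sets $N$ and $N^\sharp$ are computable [3, Chapter 5]. Homotopy equivalence of finite complexes is semidecidable by simplicial approximation, and so is simple connectivity. We therefore search through all rational polytopes and all certificates in parallel until (9) is verified.

If $\Delta$ is not contractible, the pair is universally solvable by Theorem 5.2(a). If $\Delta$ is contractible, then Lemma 2.4 and Alexander duality in $S^{11}$ show that $N^\sharp$ is acyclic. Being simply connected, it is contractible. By Theorem 5.2(b) the pair is then not universally solvable. This reduces non-contractibility to membership in the first set, and proves (a).

For (b), let the columns of $R$ be nonzero integer generators of $K_\Pi$, and put $M=R^\top J_{12}R$. If $\nu$ solves $\mathrm{AVI}(M,0,\mathbb R^n_+)$, then $R\nu$ solves $\mathrm{AVI}(J_{12},0,K_\Pi)$. So $R\nu=0$, and $\nu=0$ because the first row of $R$ is positive. Hence $(M,\mathbb R^n_+)$ is an $R_0$ pair. Any $\nu\ge0$ with $R\nu=e$ has $M\nu>0$, so all its problems are feasible.

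Since $R$ is onto, $M$ has twelve negative eigenvalues and admits normal coordinates with $(x,y)=R\nu$. In these coordinates $\varphi_{\mathbb R^n_+}=\varphi_{K_\Pi}$. By Lemma 2.4 and Theorem 5.2, the two pairs are universally solvable or not together. □

**Corollary 5.6.** *Among symmetric integer $R_0$ matrices $M$ on the orthant, there are $Q$-matrices that are not universally solvable. When $(M,\mathbb R^n_+)$ is not universally solvable, the least number of vertices of a polyhedron that witnesses this has no computable bound in terms of $M$.*

*Proof.* Universal solvability implies the $Q$-property, which is decidable, so the two classes differ. The existence of an unsolvable problem on a polyhedron with at most a given number of vertices is a first-order sentence over the reals. A computable bound would therefore make universal solvability decidable. □

## 6. Conclusions

For symmetric $R_0$ pairs we have determined when the recession cone alone guarantees that a normal map is onto, and when it guarantees that feasible problems are solvable. After the lineality space is removed, and unless the reduced matrix has exactly five negative eigenvalues, the answer depends on the contractibility of two explicit sets. With five negative eigenvalues the exact condition is Theorem 5.2(c), and it involves smooth four-dimensional topology. Universal solvability is undecidable, even on the nonnegative orthant.

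These results concern existence, and do not show that a pivotal method finds the solution. They do not contain the theorem of [4], which allows nonsymmetric matrices and unbounded solution sets, nor do they address the question about $L$-matrices raised there. The corresponding exact criterion for nonsymmetric $R_0$ pairs is left open, although Theorem 5.5 shows that it cannot be decidable.
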